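\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\def\P{{\mathbb P}}
\def\E{{\mathbb E}}
\def\F{{\mathcal F}}
\def\U{{\bf U}}

\begin{document}

\title{A Short Proof of the Multiscale Extinction Time for a Finite System
of Interacting Stochastic Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Brochini and Abadi introduced a discrete time system of $N$ firing components
with leakage factor $\mu$ and gain $w$. They argued that its last firing time
$\tau$ is almost surely finite and has mean of order $N^m$, where $m$ is the
least integer $k\ge0$ with $\mu^kw/(1-\mu)<1$. We give a short, self-contained
proof for all $0<\mu<1$ and $w>0$. Finiteness holds for every initial state.
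The order $N^m$ holds uniformly over initial potentials that are bounded and
whose mean is bounded away from zero. Finiteness and the upper bound come from
the inequality $\sum_n\P(\tau=n)\le1$, and the lower bound from one drift
inequality for an explicit function of one real variable. When $m\ge1$ and the
system starts from the constant profile $w/(1-\mu)$, the same estimates show
that it spends most of its expected lifetime near that profile and that
$\tau/\E\tau$ is asymptotically exponential.
\end{abstract}

\section{Introduction}

A finite particle system that is certain to die out may still remain active
for a very long time. The standard example is the supercritical contact
process in a box, whose lifetime is exponential in the volume
\cite{CGOV,Mountford}. The same question arises for the stochastic neuronal
networks that descend from the model of Galves and L\"ocherbach \cite{GL}. For
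continuous time networks with leakage and no external input, Duarte and Ost
\cite{DO} and Robert and Touboul \cite{RT} proved that there is a last spike,
under mild conditions on the spiking rate. For a mean-field network with
strong interaction, L\"ocherbach and Monmarch\'e \cite{LM} showed that this
spike comes exponentially late.

Here we consider the discrete time system of Brochini and Abadi \cite{BA}, in
which the lifetime is polynomial. Each of $N$ components carries a potential,
which is multiplied by $\mu<1$ at every step. At most one component fires per
step. Its potential drops to zero and each of the others gains $w$. Sustained
firing drives the potentials towards $\gamma=w/(1-\mu)$, and it takes a
certain number $m$ of consecutive failures to bring $\gamma$ below the level
$1$ at which the firing probability saturates.

The main result of \cite{BA} is that the last firing time $\tau$ is almost
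surely finite, with mean of order $N^m$. Finiteness is Theorem 5.1 there, and
is derived from an analysis of firing and non-firing blocks and the
Borel--Cantelli lemma. The order $N^m$ is supported by a heuristic count of
attempts to cross the level $1$, and by simulations. We know of no complete
proof of it in the literature. The difficulty is that $m$ consecutive failures
are only one route to extinction. Failures may alternate with partial
recoveries, and below the level $1$ they are no longer rare.

We prove both statements for all values of the parameters, including
$\gamma=1$ and the values at which $m$ jumps. If the initial potentials are at
most $K$ and have mean $\bar u$, then
\[
c\,\bar u\,N^m\ \le\ \E\tau\ \le\ C\,N^m\qquad\text{for all }N\ge1,
\]
with $c,C>0$ depending only on $\mu,w,K$. We read the proportionality to $N^m$
asserted in \cite{BA} in this sense, and do not claim that $N^{-m}\E\tau$
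converges. The proof uses no ordering of the potentials, no recovery level and
no independence between blocks. For the upper bound, each fire is the last one
with probability at least of order $N^{-m}$, and there is at most one last
fire. For the lower bound, a single function controls all routes to extinction
at once.

Several ingredients are borrowed. The exponent $m$, and the observation that
the reset component makes a failure have probability at least $1/N$, are from
\cite{BA}. A lower bound on the probability of never firing again is used in
both \cite{BA} and \cite{DO}. We combine it with the classical last-exit
argument for transient chains, in place of the return times and
Borel--Cantelli argument of \cite{DO}. Comparison with a one-dimensional
process appears, for another model, in \cite{LM}. Bounding an exit probability
by a function of small drift is a standard method \cite{Kushner}. What we add
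is the function of Lemma \ref{drift}.

Sections \ref{potential} and \ref{regimes} contain four short lemmas, and
section \ref{extinction} deduces the main result. Section \ref{meta}, which is
not needed for that result, treats the case $\gamma\ge1$. It proves the
concentration near $\gamma$ and the exponential law that were observed
numerically in \cite{BA}. The abstract of \cite{BA} also mentions a cutoff
behavior. It is not given a precise formulation there, and we make no claim
about it.

\section{The Model}

Fix $N\ge1$, $0<\mu<1$ and $w>0$. For $x\ge0$ put
\[
\phi(x)=\min\{x,1\},\qquad \psi(x)=1-\phi(x)=(1-x)_+ .
\]
The Markov chain $\U_n=(U_n(1),\dots,U_n(N))$ on $[0,\infty)^N$ moves from a
state $u$ as follows.
\begin{itemize}
\item With probability $\phi(u(i))/N$, component $i$ \emph{fires}. Its
potential becomes $0$, and that of each $j\ne i$ becomes $\mu u(j)+w$.
\item With the remaining probability $\frac1N\sum_i\psi(u(i))$, the system
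\emph{fails}. The new state is $\mu u$.
\end{itemize}
Let $Y_n=1$ if the step from $\U_{n-1}$ to $\U_n$ is a fire, and $Y_n=0$
otherwise. Let $\F_n$ be the history up to time $n$. The extinction time is
\[
\tau=\sup\{n\ge1: Y_n=1\},
\]
with $\tau=0$ if the system never fires. Set
\[
\gamma=\frac{w}{1-\mu},\qquad m=\min\{k\ge0:\ \mu^k\gamma<1\}.
\]
Thus $m=0$ exactly when $\gamma<1$.

Throughout, $K\ge\max\{1,\gamma\}$ is fixed and the initial state $u$ belongs
to $[0,K]^N$. Every state belongs to such a cube, and the chain stays in the
cube because $\mu K+w\le K$. We write $\bar u=\frac1N\sum_iu(i)$, and use
$\P_u,\E_u$ when the initial state needs to be shown. The letters $c,C$ denote
positive constants that depend only on $\mu,w,K$ and may change from line to
line.

\section{Potential evolution}\label{potential}

We compare the components with a fictitious one that receives every gain and
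is never reset. Its potential is
\[
X_0=0,\qquad X_{n+1}=\mu X_n+wY_{n+1}.
\]
Since $\gamma$ is the fixed point of $x\mapsto\mu x+w$, we have
$0\le X_n\le\gamma$. The next lemma says that the resets add only $O(1/N)$ to
the probability of a failure.

\begin{lemma}\label{compare}
Let $\varepsilon=\dfrac{\gamma}{(1-\mu)N}$. For all $n\ge0$,
\begin{itemize}
\item[(a)] $U_n(i)\le\gamma+\mu^nK$ for every $i$;
\item[(b)] $\P(Y_{n+1}=0\mid\F_n)\le\psi(X_n)+\varepsilon$.
\end{itemize}
\end{lemma}

\begin{proof}
Item (a) follows by induction from $U_{n+1}(i)\le\mu U_n(i)+w$.

For (b), let $R_n=\sum_i(X_n-U_n(i))_+$, so that $R_0=0$. A component that
does not fire undergoes the same affine map as $X$, so its term is multiplied
by $\mu$. At most one component fires, and its new term is at most $\gamma$.
Hence $R_{n+1}\le\mu R_n+\gamma$, and so $R_n\le\gamma/(1-\mu)=N\varepsilon$.
Now average over $i$ the inequality
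$\psi(U_n(i))\le\psi(X_n)+(X_n-U_n(i))_+$.
\end{proof}

\section{The regimes}\label{regimes}

\subsection{Non-firing blocks}

Let $S_k$ be the number of fires that are immediately followed by at least $k$
failures. In particular, $S_0$ is the total number of fires. The main result
uses the next lemma only for $k=0$.

\begin{lemma}\label{count}
For $0\le k\le m$ we have $\E S_k\le CN^{m-k}$.
\end{lemma}

\begin{proof}
Choose $n_0\ge1$ so that $b=\gamma+\mu^{n_0}K$ satisfies $\mu^mb<1$, and put
$\delta=\prod_{j\ge m}(1-\mu^jb)>0$. Suppose that the system fires at a time
$n\ge n_0$ and then fails $j$ times. One potential is now zero, and all are at
most $\mu^jb$ by Lemma \ref{compare}(a). So the probability of one more
failure is at least $1/N$, and also at least $1-\mu^jb$. Using the first bound
for $k\le j<m$ and the second for $j\ge m$, we get
\[
\P(\tau=n)\ \ge\ \delta N^{k-m}\;
\P(Y_n=1,\ Y_{n+1}=\dots=Y_{n+k}=0).
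\]
The events $\{\tau=n\}$ are disjoint, so summing over $n\ge n_0$ gives
$1\ge\delta N^{k-m}(\E S_k-n_0)$.
\end{proof}

The blocks of failures that do end are short. Let $T$ be the time of the first
fire, with $T=0$ if there is none.

\begin{lemma}\label{wait}
For every $u\in[0,K]^N$ we have $\E_uT\le K/(1-\mu)^2$.
\end{lemma}

\begin{proof}
After $j-1$ failures all potentials are at most $\mu^{j-1}K$. Hence
$\P_u(T=j)\le\mu^{j-1}K$ for $j\ge1$. Multiply by $j$ and sum.
\end{proof}

\subsection{Mixing fires and failures: an almost supermartingale}

Suppose that $m\ge1$. Put
\[
\rho=\frac{\varepsilon}{1-\mu}=\frac{\gamma}{(1-\mu)^2N},\qquad
H(x)=\frac1{1-\mu}\sum_{j=0}^{m-1}\rho^j\,\psi(\mu^jx),\qquad
G=\min\{H,1\}.
\]
Here $\psi(\mu^jx)$ is the failure probability of a constant profile $x$ after
$j$ failures, and $\rho^j$ is the price of those failures. A fire contracts
each term of $H$, while a failure shifts the terms by one place. The two
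effects cancel, up to one term of size $\rho^m$.

\begin{lemma}\label{drift}
Let $m\ge1$. Then
\begin{itemize}
\item[(a)] $H(\mu x+w)\le\mu H(x)$ for all $x\ge0$;
\item[(b)] $\E\big(G(X_{n+1})\mid\F_n\big)\le G(X_n)+\rho^m$ for all $n\ge0$.
\end{itemize}
\end{lemma}

\begin{proof}
For $j<m$ we have $\mu^jw=(1-\mu)\mu^j\gamma\ge1-\mu$, and therefore
\[
1-\mu^j(\mu x+w)\le\mu\,(1-\mu^jx).
\]
Taking positive parts and summing with the weights of $H$ gives (a).

For (b), a shift of the index gives
\[
\psi(x)+\varepsilon H(\mu x)=\sum_{j=0}^{m}\rho^j\psi(\mu^jx)
\le(1-\mu)H(x)+\rho^m .
\]
Write $x=X_n$. By Lemma \ref{compare}(b), the bounds $0\le G\le1$ and
$G\le H$, and item (a),
\begin{align*}
\E\big(G(X_{n+1})\mid\F_n\big)
&\le G(\mu x+w)+\big(\psi(x)+\varepsilon\big)\,G(\mu x)\\
&\le\mu H(x)+\psi(x)+\varepsilon H(\mu x)\ \le\ H(x)+\rho^m .
\end{align*}
The left side is also at most $1$, so it is at most $G(x)+\rho^m$.
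\end{proof}

\section{Extinction Time}\label{extinction}

\begin{theorem}\label{finite}
For every $N$ and every initial state, $\P(\tau<\infty)=1$. Moreover
$\U_n\to0$ almost surely, and the point mass at $0$ is the only invariant
probability measure.
\end{theorem}

\begin{proof}
By Lemma \ref{count} the number $S_0$ of fires has finite mean, so
$\tau<\infty$ almost surely. For $n\ge\tau$ we have
$\U_n=\mu^{n-\tau}\U_\tau$, which tends to $0$. The state $0$ is absorbing. If
$\nu$ is an invariant probability measure and $f$ is bounded and continuous,
then $\int f\,d\nu=\E_\nu f(\U_n)\to f(0)$.
\end{proof}

We now determine how the extinction time depends on the size of the system.

\begin{theorem}\label{main}
Let $0<\mu<1$, $w>0$ and $K\ge\max\{1,\gamma\}$. There are $c,C>0$ such that,
for all $N\ge1$ and $u\in[0,K]^N$,
\[
c\,\bar u\,N^m\ \le\ \E_u\tau\ \le\ C\,N^m .
\]
\end{theorem}

\begin{proof}
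\emph{Upper bound.} The time $\tau$ is the sum of the wait for the first fire
and of the waits from each fire to the next, where a wait that never ends
counts as $0$. By the Markov property and Lemmas \ref{wait} and \ref{count},
\[
\E_u\tau=\E_uT+\sum_{n\ge1}\E_u\big(Y_n\,\E_{\U_n}T\big)
\le\frac{K}{(1-\mu)^2}\,(1+\E_uS_0)\le CN^m .
\]

\emph{Lower bound.} Since $\phi(x)\ge x/K$ on $[0,K]$, we have
$\E_u\tau\ge\P_u(Y_1=1)\ge\bar u/K$. This settles the case $m=0$, and also the
finitely many $N$ for which $\rho\ge1$. So assume $m\ge1$, $\rho<1$ and
$\bar u>0$. Then $N>\gamma\ge1$ and $H(0)\le m/(1-\mu)$.

Fix an integer $L>m$ with $\mu^Lm/(1-\mu)\le1/2$, and let
$A=\{Y_1=\dots=Y_L=1\}$. Just after a fire, $N-1\ge N/2$ potentials are at
least $w$. Hence
\[
\P_u(A)\ge\frac{\bar u}{K}\Big(\frac{\phi(w)}2\Big)^{L-1}.
\]
On $A$, Lemma \ref{drift}(a) gives $G(X_L)\le\mu^LH(0)\le1/2$. On the other
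hand, if $\tau\le n$ then $X_{n+L}=\mu^LX_n\le\mu^{m+1}\gamma<\mu$. The term
$j=0$ of $H(X_{n+L})$ then exceeds $1$, so $G(X_{n+L})=1$. Applying Lemma
\ref{drift}(b) $n$ times, starting at time $L$, we obtain
\[
\P_u(\tau\le n\mid A)\le\E_u\big(G(X_{n+L})\mid A\big)\le\tfrac12+n\rho^m .
\]
Therefore
\[
\E_u\tau\ge\P_u(A)\sum_{n\ge0}\big(\tfrac12-n\rho^m\big)_+
\ge\frac{\P_u(A)}{8\rho^m}\ge c\,\bar u\,N^m. \qedhere
\]
\end{proof}

\begin{remark}
For $\gamma<1$ the mean extinction time is bounded uniformly in $N$. To see
that there are infinitely many scales, fix $w$, put $\mu_0=(1-w)_+$, and for
$k\ge1$ let $\mu_k$ be the root in $(0,1)$ of $\mu^kw=1-\mu$. The sequence
$\mu_k$ increases strictly to $1$, and $m=k$ when $\mu_{k-1}\le\mu<\mu_k$.
Thus every scale $N,N^2,N^3,\dots$ occurs as $\mu$ varies.
\end{remark}

\begin{remark}
Two expressions for the exponent appear in \cite{BA}: the one used here and
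$\lceil\log(1/\gamma)/\log\mu\rceil$. For $\gamma\ge1$ they agree unless
$\mu^k\gamma=1$ for some integer $k\ge0$. In that case Theorem \ref{main}
shows that the exponent is $k+1$. In particular, the scale at $\gamma=1$ is
$N$.
\end{remark}

\section{Metastability}\label{meta}

In this section $\gamma\ge1$, so that $m\ge1$. We measure the distance to the
constant profile $u^*=(\gamma,\dots,\gamma)$ by
\[
D(u)=\frac1N\sum_i|u(i)-\gamma|,\qquad D_n=D(\U_n).
\]
A fire multiplies $|U_n(i)-\gamma|$ by $\mu$, except at the reset component,
where it becomes $\gamma$. For a failure, note that
$|\mu x-\gamma|\le\mu|x-\gamma|+w$. Hence
\begin{equation}\label{rec}
D_{n+1}\le\mu D_n+\frac\gamma N+w\,(1-Y_{n+1}).
\end{equation}

\begin{remark}
By \eqref{rec}, firing preserves the set $\{D\le\varepsilon\}$, which contains
the metastable set $\bf B$ of \cite{BA}. On this set a failure has probability
at most $\varepsilon$, because $\psi(x)\le|x-\gamma|$. After a fire it has
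probability at least $1/N$. So, if $D(u)\le\varepsilon\le1$ and $n\ge1$,
\[
(1-\varepsilon)^n\le\P_u(Y_1=\dots=Y_n=1)\le(1-1/N)^{n-1}.
\]
The first firing block therefore lies between two geometric laws with
parameters of order $1/N$.
\end{remark}

\subsection{Time spent away from $\gamma$}

\begin{theorem}\label{away}
Let $\gamma\ge1$. For all $N\ge1$ and $u\in[0,K]^N$,
\[
\E_u(\tau-S_0)\le CN^{m-1},\qquad \E_u\sum_{n=0}^{\tau}D_n\le CN^{m-1}.
\]
\end{theorem}

\begin{proof}
The variable $\tau-S_0$ counts the failures before $\tau$. At most $T$ of them
precede the first fire. The others form finite blocks, each starting with
$Y_n=1$, $Y_{n+1}=0$ for some $n$. The length of such a block is the wait from
time $n+1$ to the next fire. The Markov property and Lemmas \ref{wait} and
\ref{count} give
\[
\E_u(\tau-S_0)\le\frac K{(1-\mu)^2}\,(1+\E_uS_1)\le CN^{m-1}.
\]
Summing \eqref{rec} over $0\le n<\tau$ gives
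\[
(1-\mu)\sum_{n=0}^\tau D_n\le K+\frac{\gamma\tau}N+w\,(\tau-S_0).
\]
Take expectations and use Theorem \ref{main}.
\end{proof}

Thus, when $\bar u$ is bounded away from zero, the expected time before
extinction with $D_n>\eta$ is a fraction $O(1/(\eta N))$ of $\E_u\tau$.

\subsection{The exponential law}

We use a synchronous coupling, as in \cite{LM}, and compare the law of $\tau$
with its integrated tail, an idea developed systematically by Pek\"oz and
R\"ollin \cite{PR}. Let $\beta=\E_{u^*}\tau$. From $u^*$ the first step is a
fire, so $\beta\ge1$.

\begin{theorem}
Let $\gamma\ge1$. For all $N\ge1$, $u\in[0,K]^N$ and integers $t\ge0$,
\[
\big|\P_u(\tau>t)-(1-1/\beta)^t\big|\le C\Big(\frac1N+D(u)\Big).
\]
In particular, if $N\to\infty$ and $D(u)\to0$, then $\tau/\beta$ converges in
law to an exponential variable of mean one.
\end{theorem}

\begin{proof}
A step of the chain can be generated by drawing a uniform index $i$ and an
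independent uniform $\xi\in[0,1]$, and letting $i$ fire if its potential
exceeds $\xi$. Use the same draws for the chains started at $v$ and at $u^*$.
If the same components have fired up to time $n$, the two potentials at $i$
differ by at most $\mu^n|v(i)-\gamma|$. So the first disagreement occurs at
step $n+1$ with probability at most $\mu^nD(v)$. With $g(t)=\P_{u^*}(\tau>t)$
this gives
\begin{equation}\label{lip}
|\P_v(\tau>t)-g(t)|\le\frac{D(v)}{1-\mu}.
\end{equation}
It therefore suffices to treat $u=u^*$. By the Markov property,
\[
\E\sum_{n\ge1}Y_n{\bf 1}\{\tau>n+t\}=\E\sum_{n\ge1}Y_n\,\P_{\U_n}(\tau>t).
\]
The sum on the left differs from $(\tau-t)_+$ by at most $1+\tau-S_0$. By
\eqref{lip}, the sum on the right differs from $g(t)\tau$ by at most
$\tau-S_0+\sum_{n\le\tau}D_n/(1-\mu)$. Put $a(t)=\E(\tau-t)_+/\beta$. Theorem
\ref{away} and the bound $\beta\ge cN^m$ yield
\[
|a(t)-g(t)|\le C/N .
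\]
Since $a(t+1)=a(t)-g(t)/\beta$, it follows that
\[
\big|a(t+1)-(1-1/\beta)\,a(t)\big|\le\frac{C}{N\beta}.
\]
Iterating from $a(0)=1$ and summing the geometric series gives
$|a(t)-(1-1/\beta)^t|\le C/N$. The same bound, with a larger constant, then
holds for $g(t)$. The last assertion follows because $\beta\to\infty$.
\end{proof}

\end{document}
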